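# Pole Assignment for Non-Uniform Scaling Control of Generic 2-Rooted Formations via Real Matrix-Valued Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Jing showed that two leaders can scale a formation non-uniformly over a bidirectional 2-rooted sensing graph. Under two assumptions on the nominal configuration, a diagonal gain makes the followers converge exponentially. This article strengthens convergence to pole assignment by giving each follower a real $d\times d$ gain, where $d\ge2$ is the dimension of its state. Under the same two assumptions and with distinct nominal states, the static controller attains every nonzero self-conjugate spectrum, up to an unavoidable restriction on the number of real poles when $d$ is odd. For almost all nominal configurations, the same holds on a directed sensing graph if and only if it is 2-rooted at the leaders. In both cases, a sampled controller tracks polynomial maneuvers exactly at the sampling instants after finitely many steps, without velocity measurements. If only convergence is required and the nominal states are distinct, the second assumption can be dropped.

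## I. Introduction

Non-uniform scaling lets a team contract along a constrained direction while keeping its spacing along the others. He and Jing [1] achieved it for planar position–attitude formations by means of a matrix-valued Laplacian. Their main convergence result [1, Theorem V.1] provides a diagonal stabilizing gain on bidirectional 2-rooted graphs, under two non-degeneracy assumptions. Their later work [2], [3] treats arbitrary dimension and changing undirected graphs, and keeps the follower block positive definite. For directed 2-rooted graphs and generic configurations, stabilization follows by applying the one-dimensional case of affine formation control [5] to each axis.

However, these results do not let the designer choose the poles. On an equally spaced path of $\ell$ followers, no diagonal gain gives a sampled convergence factor below $\cos(\pi/(\ell+1))$; see Lemma V.1.

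The underlying question is a multiplicative inverse eigenvalue problem. A real diagonal gain stabilizes any real matrix with nonzero leading principal minors [6], [7]. A complex diagonal gain assigns any spectrum if all principal minors are nonzero [8]; see [9] for extensions over algebraically closed fields. Complex gains suit complex-Laplacian formations [4]. They do not apply here, since each axis carries a different real matrix and the state $(x,y,\text{yaw})$ has odd dimension. Real static feedback is studied in [10], [11], through sufficient conditions and results for generic plants. Formation Laplacians, however, are sparse and split along the axes, so they are not generic plants.

We keep the measurements and the static controller of [1], and let each follower's gain mix its own axes. The contributions are as follows, for every $d\ge2$ and pairwise distinct nominal states.

1. Under the assumptions of [1, Theorem V.1], every admissible characteristic polynomial is attained (Theorem V.1). Admissibility excludes only zero poles and the spectra that the graph itself forbids.
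2. For almost all nominal configurations, the same holds on a directed graph exactly when it is 2-rooted at the leaders (Theorem V.2). This rests on a real block counterpart of the theorem of [8], which covers odd block sizes under additional conditions (Theorem IV.2).
3. For convergence alone, the second assumption of [1] is unnecessary, and the first is necessary and sufficient (Theorem V.3).
4. In cases 1 and 2, polynomial maneuvers are tracked exactly at the sampling instants after finitely many steps (Theorem V.4).

Sections II and III give the preliminaries and the problem. Section IV states the matrix results, and Section V applies them to formations. Section VI gives an example, Section VII discusses limitations, and Section VIII concludes.

## II. Preliminaries

### A. Notations

All matrices are real. The standard basis vectors are $e_i$. We write $X[R,S]$ for a submatrix and set $X[S]=X[S,S]$, with $\det X[\emptyset]=1$. A principal minor is *proper* if it omits at least one index. For $X\in\mathbb R^{r\times r}$, define $c_j(X)$ by
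$$\det(zI+X)=\sum_{j=0}^r c_j(X)z^{r-j}.$$
The Cauchy–Binet formula gives
$$c_j(DX)=\sum_{|R|=|S|=j}\det D[R,S]\,\det X[S,R].\tag{1}$$
"Almost all" means outside a proper algebraic subset.

### B. Graph Theory

The sensing graph $G=(V,E)$ is directed and has $n$ agents. An edge $(i,k)$ means that $k$ senses $i$, and $\mathcal N_k=\{i:(i,k)\in E\}$. Agents $1,\dots,m$, with $m\ge2$, are leaders, and edges into them are ignored. The other $n_f=n-m$ agents are followers. A *component* is a strongly connected component of the subgraph induced by the followers.

**Definition II.1.** $G$ is *2-rooted at the leaders* if each follower can be reached from a leader by a directed path after any one other agent is deleted.

**Definition II.2 ([1]).** A *dual-entry path* (DEP) consists of distinct agents, locally labeled $0,1,\dots,\ell+1$, such that each *inner* agent $k\in\{1,\dots,\ell\}$ senses exactly $k-1$ and $k+1$. A *DEP-induced graph* is built from two leaders by repeatedly attaching a DEP whose *entry* agents $0,\ell+1$ are already present and whose inner agents are new.

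Every bidirectional 2-rooted graph has a spanning DEP-induced subgraph [1, Lemma II.1], and the convergence proof in [1] uses that subgraph. Its components are the sets of inner agents of the DEPs.

## III. Problem Formulation

### A. Target Formation and Matrix-Valued Laplacian

Agent $k$ obeys $\dot g_k=u_k\in\mathbb R^d$, with $d\ge2$. In [1], $d=3$ and the state consists of a planar position and a yaw angle. We write all states in the common frame of the scaling axes. Given a nominal configuration $\tilde g$, the target is
$$g_k^*(t)=\operatorname{diag}(s(t))\,\tilde g_k+\tau(t),\qquad s(t),\tau(t)\in\mathbb R^d.$$
The leaders follow their targets. Throughout, **the nominal states $\tilde g_k$ are pairwise distinct**, although they may share coordinates.

Let $x^a\in\mathbb R^n$ list the nominal coordinates along axis $a$. Define $L^a\in\mathbb R^{n_f\times n}$ by
$$(L^ay)_k=\sum_{i<j,\ i,j\in\mathcal N_k}\gamma^a_{ijk}\Big[(x^a_j-x^a_k)(y_k-y_i)+(x^a_k-x^a_i)(y_k-y_j)\Big].\tag{2}$$
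The brackets are the constraints of [1], and the $\gamma^a_{ijk}$ are design weights. Let $M_f=[M_{fl}\ M_{ff}]$ act as $L^a$ on axis $a$. Since $L^a$ annihilates $1_n$ and $x^a$, we have $M_fg^*=0$.

We use the static law
$$u_k=-D_k(M_fg)_k,\qquad D_k\in\mathbb R^{d\times d}.\tag{3}$$
It requires only the relative states $g_i-g_k$, $i\in\mathcal N_k$. A *gain* is a matrix $D=\operatorname{diag}(D_k)$ that is block diagonal with respect to the agents. Products of gains are gains. With stationary targets, the error $\delta_f=g_f-g_f^*$ satisfies $\dot\delta_f=-DM_{ff}\delta_f$.

### B. Problem Statement

Let the components have sizes $N_1,\dots,N_\kappa$, and let $\nu$ be the number of $h$ for which $dN_h$ is odd. Every static linear law on $G$ gives a closed loop that is block triangular with respect to the components. It therefore has at least $\nu$ real poles.

**Definition III.1.** A monic real polynomial $q$ of degree $dn_f$ is *admissible* if $q(0)\ne0$ and $q$ has at least $\nu$ real roots, counted with multiplicity.

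An admissible polynomial is a product of monic real polynomials of degrees $dN_1,\dots,dN_\kappa$. To see this, give one real root to each factor of odd degree and split the rest into real quadratics. It therefore suffices to assign the poles of each component separately.

**Problem III.1.** Given an admissible $q$, find a gain $D$ with $\det(zI+DM_{ff})=q(z)$.

## IV. Pole Assignment by Real Matrix-Valued Gains

The first result applies to DEPs.

**Theorem IV.1.** Let $d\ge2$, and let $L=[L_{ij}]_{i,j=1}^\ell$ be block tridiagonal with $d\times d$ blocks. Suppose that:

- (a) all leading block principal submatrices of $L$ are invertible;
- (b) $L_{k,k+1}\neq0$ and $L_{k+1,k}\ne0$ for $1\le k<\ell$;
- (c) $L_{k,k+1}$ is invertible for $2\le k<\ell$.

Then every monic real polynomial of degree $d\ell$ equals $\det(zI+DL)$ for some gain $D$.

*Proof.* See Appendix IX-A. ∎

The second result applies to directed components. Here $N$ agents are considered, and coordinates are ordered by axis. A gain is then a $d\times d$ array of diagonal $N\times N$ matrices.

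**Theorem IV.2.** Let $d\ge2$, and let all principal minors of $A^1,\dots,A^d\in\mathbb R^{N\times N}$ be nonzero. If $d$ is odd, put $A=A^1$, $B=A^2$, $a=A^{-1}e_1$, $b=B^{-1}e_1$, and suppose also that:

- (i) $a$ has no zero entry;
- (ii) the pair $(e_1^\top,B)$ is observable;
- (iii) all proper principal minors of $A-e_1e_1^\top B\operatorname{diag}(b)\operatorname{diag}(a)^{-1}$ are nonzero.

Then every monic real polynomial of degree $dN$ with nonzero constant term equals $\det(zI+D\operatorname{diag}(A^1,\dots,A^d))$ for some gain $D$.

*Proof.* See Appendix IX-B. ∎

**Remark IV.1.** In contrast to the complex case [8], the condition on principal minors cannot suffice for odd $d$. If all $A^a$ are diagonal, at least $N$ poles are real.

## V. Formation Maneuver Control

### A. Stationary Leaders

On a DEP-induced graph each follower has one constraint, so its weights can be absorbed into $D_k$. We normalize them so that, in local labels, row $k$ of a DEP along one axis has the entries
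$$-(x_{k+1}-x_k),\qquad x_{k+1}-x_{k-1},\qquad -(x_k-x_{k-1})\tag{4}$$
in columns $k-1,k,k+1$. The three-term recurrence for tridiagonal determinants shows that the principal minor on agents $i,\dots,j$ is
$$(x_{j+1}-x_{i-1})\prod_{k=i}^{j-1}(x_{k+1}-x_k);\tag{5}$$
see [1, proof of Lemma IX.2]. The next two assumptions are Assumptions IV.1 and V.1 of [1], respectively.

**Assumption V.1.** On every DEP and every axis, $x_0\ne x_{\ell+1}$, and $x_k\ne x_{k+1}$ for $1\le k<\ell$.

**Assumption V.2.** On every DEP and every axis, $x_k\ne x_0$ for $2\le k\le\ell$.

**Theorem V.1.** On a DEP-induced graph satisfying Assumptions V.1 and V.2, Problem III.1 is solvable for every admissible $q$.

*Proof.* Apply Theorem IV.1 to the block of each DEP. Condition (a) follows from (5) and the two assumptions. By (4), condition (b) holds because the nominal states are distinct, and (c) holds by Assumption V.1. ∎

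**Theorem V.2.** Let $G$ be a directed sensing graph.

- (a) If $G$ is 2-rooted at the leaders, then for almost all $\tilde g$, and then for almost all weights in (2), Problem III.1 is solvable for every admissible $q$.
- (b) Otherwise, $M_{ff}$ is singular for every matrix $M_f$ that respects $G$ and annihilates all targets.

*Proof.* See Appendix IX-C. ∎

**Remark V.1.** Stabilization in case (a) is known from [5]. The new conclusion is assignment of the whole spectrum. It holds even when each follower senses only two agents. If the followers form one component, every self-conjugate spectrum avoiding zero is attained.

**Theorem V.3.** On a DEP-induced graph, some gain makes $\delta_f$ converge to zero globally and exponentially under (3) if and only if Assumption V.1 holds.

*Proof.* See Appendix IX-D. ∎

**Remark V.2.** Theorem V.3 is false for diagonal gains. The coordinates $(x_0,\dots,x_3)=(0,1,0,1)$ satisfy Assumption V.1. By (4), that axis has zero closed-loop trace under every diagonal gain.

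### B. Moving Leaders

Hold the inputs constant on intervals of length $T>0$. Write $y[j]=y(jT)$ and $\nabla y[j]=y[j]-y[j-1]$. For an integer $r\ge1$, consider
$$T\,\nabla^{r-1}u_f[j-1]=-(1-\nabla^r)DM_fg[j],\qquad j\ge r.\tag{6}$$
The right side involves only the samples $j-1,\dots,j-r$. Each follower thus uses its own past inputs and relative measurements. For $r=1$, (6) is the sampled form of (3) with gain $D/T$.

**Theorem V.4.** Under the hypotheses of Theorem V.1 or V.2(a), choose $D$ for $q(z)=(z+1)^{dn_f}$. If $s(t)$ and $\tau(t)$ are polynomials of degree less than $r$, then (6) gives $\delta_f[j]=0$ for all $j\ge rdn_f$, from any initial condition.

*Proof.* The matrix $X=I-DM_{ff}$ is nilpotent. We have $\nabla g_f[j]=Tu_f[j-1]$, $\nabla^rg_f^*=0$ and $M_fg=M_{ff}\delta_f$. Hence (6) reads
$$\delta_f[j]=(1-\nabla^r)X\delta_f[j],\qquad j\ge r.$$
By induction, $\delta_f[j]\in\operatorname{image}(X^i)$ for $j\ge ir$. Take $i=dn_f$. ∎

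**Remark V.3.** The moving-leader law of [1] handles general smooth maneuvers, but it measures the neighbors' velocities and converges asymptotically. Law (6) is limited to polynomial maneuvers and needs no velocities.

### C. Limitation of Diagonal Gains

**Lemma V.1.** Suppose that a DEP with $\ell$ inner agents in a DEP-induced graph is equally spaced along some axis. For every diagonal $D$ and every $T>0$, the spectral radius of $I-TDM_{ff}$ is at least $\cos\vartheta$, where $\vartheta=\pi/(\ell+1)$.

*Proof.* The corresponding block of $TDM_{ff}$ is $\Lambda J$, with $\Lambda$ diagonal and $J=\operatorname{tridiag}(-1,2,-1)$. It is similar to $J^{1/2}\Lambda J^{1/2}$. If $\Lambda$ is not positive definite, the spectral radius is therefore at least $1$.

Otherwise, the extreme eigenvalues of $\Lambda J$ are the extremes of $y^\top Jy/y^\top\Lambda^{-1}y$. As in [14], test $y_k=\sin k\vartheta$ and $y_k=(-1)^k\sin k\vartheta$, which have equal denominators. This gives $\lambda_{\max}/\lambda_{\min}\ge(1+\cos\vartheta)/(1-\cos\vartheta)$. The spectral radius is at least $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})\ge\cos\vartheta$. ∎

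The same proof shows that Theorem V.1 fails for $d=1$.

## VI. A Numerical Example

Take $d=3$ and one DEP with $\ell=2$ and $\tilde g_k=k\,1_3$ for $k=0,\dots,3$. Then
$$M_{ff}=\begin{bmatrix}2I&-I\\-I&2I\end{bmatrix}.$$
By Lemma V.1, no diagonal gain has a sampled convergence factor below $1/2$. Now let $D_k=K_k^{-1}$, where
$$K_1=\frac12\begin{bmatrix}0&4&32\\0&0&-16\\-1&0&9\end{bmatrix},\qquad K_2=\frac12\begin{bmatrix}3&-1&7\\0&3&-7\\0&0&3\end{bmatrix}.$$
The eigenvalues of $DM_{ff}$ are the roots of $\det\big((2I-zK_1)(2I-zK_2)-I\big)$, which equals
$$\det\begin{bmatrix}3-3z&3z^2-3z&17z^2-39z\\0&3-3z&23z-12z^2\\z-\frac34z^2&\frac14z^2&3-12z+5z^2\end{bmatrix}=27(1-z)^6.$$
Hence $(I-DM_{ff})^6=0$. Under (6) with $r=1$, all positions and yaw angles reach stationary targets within six samples.

## VII. Discussions for Practical Scenarios

*Design.* Gains are designed offline, one component at a time. The proofs establish existence, but they bound neither the gains nor the transients. Repeated poles are sensitive to errors, so separated poles may be preferable in practice.

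*Coupling.* When $d=3$, a yaw error may cause transient motion in position. As in [1], yaw is treated as a real variable, and the scaling axes are known to all agents.

*Degenerate configurations.* When Assumption V.2 fails on a DEP-induced graph, the general guarantee proved here is stabilization only. The exceptional configurations in Theorem V.2(a) are not classified, although Theorem IV.2 gives an explicit sufficient test.

## VIII. Conclusion

One real gain matrix per follower assigns every admissible spectrum of a non-uniform scaling formation. This holds for distinct nominal states under the assumptions of [1], and for almost all configurations on every directed graph that is 2-rooted at the leaders. Bounding the required gains remains open.

## IX. Appendix

### A. Proof of Theorem IV.1

Let $L_{[k]}$ be the leading submatrix with $k$ block rows, and let $\Phi_k(D)=\det(zI+DL_{[k]})$. We construct a gain at which $\Phi_\ell=z^{d\ell}$ and $\Phi_\ell$ is a submersion into the monic polynomials. The image then contains a neighborhood of $z^{d\ell}$. Since $c_j(\eta X)=\eta^jc_j(X)$, it contains every monic polynomial. This reduction is the nilpotent–Jacobian method of [12], and is related to the linearization in [10].

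Let $H_k^{-1}$ be the last diagonal block of $L_{[k]}^{-1}$, so that $H_k$ is the Schur complement of $L_{[k-1]}$ in $L_{[k]}$. We prove by induction that there is a gain with the following properties:

1. $\Phi_k=z^{dk}$ at this gain, and $\Phi_k$ is a submersion there.
2. $D_1,\dots,D_{k-1}$ are invertible, and $D_k$ has rank $d-1$, with left and right null vectors $\alpha$ and $\beta$.
3. If $k<\ell$, then $u=L_{k+1,k}H_k^{-1}\beta$ and $w^\top=\alpha^\top H_k^{-1}L_{k,k+1}$ are nonzero.

*Base case.* Take $D_1=YH_1^{-1}$, where $Y$ is nilpotent of rank $d-1$. Since $Y$ is similar to a companion matrix, property 1 holds. Any nonzero $\alpha,y_1$ with $\alpha^\top y_1=0$ occur as the left and right null vectors of such a $Y$, and then $\beta=H_1y_1$.

If $\ell>1$, fix a nonzero row of $L_{21}$. Choose $\alpha$ not parallel to it, with $\alpha^\top H_1^{-1}L_{12}\neq0$. Then choose $y_1\perp\alpha$ with $L_{21}y_1\ne0$.

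*Rescaled equations.* For the step from $k$ to $k+1$, write
$$L_{[k+1]}=\begin{bmatrix}L'&U\\V&*\end{bmatrix},\qquad H=H_{k+1},\qquad v=H^{-1}u.$$
By property 1, $\Phi_k$ has a smooth local right inverse $p\mapsto D'(p)$ through the given gain $D_0'$. Take
$$p(z)=z^{dk}+z\rho(z)+\varepsilon\mu,\qquad \deg\rho\le dk-2,$$
where $\mu\ne0$ will be fixed below. Give the new agent the gain $\varepsilon YH^{-1}$. Let $\chi(z)=\sum_j\chi_jz^j$ be the resulting value of $\Phi_{k+1}$.

Expanding multilinearly in the last $d$ rows gives
$$\chi(z)=\sum_{i=0}^d\varepsilon^iz^{d-i}Q_i(z),\qquad Q_0=p.$$
At $z=0$ the first $dk$ rows are $D'[L'\ U]$. Thus every $Q_i(0)$ has the factor $\det D'=\varepsilon\mu/\det L'$. Consequently the functions
$$\psi_j=\varepsilon^{j-d-1}\chi_j\quad(0\le j\le d),\qquad \psi_j=\chi_j\quad(d<j<dk+d)$$
extend smoothly in $(\varepsilon,\rho,Y)$ to $\varepsilon=0$. There, the second group equals the coefficients of $\rho$.

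At $\varepsilon=0$ and $\rho=0$, the first group equals the coefficients of $R(\sigma)=\lim_{\varepsilon\to0}\varepsilon^{-d-1}\chi(\varepsilon\sigma)$. With $X=D'L'$, the Schur formula gives
$$\chi(z)=p(z)\det\Big(zI+\varepsilon YH^{-1}\big[H+zV(zI+X)^{-1}L'^{-1}U\big]\Big).$$
For $z=\varepsilon\sigma$, we have $p(z)/\varepsilon\to\mu$ and $z(zI+X)^{-1}\to\sigma\operatorname{adj}(D_0'L')/\mu$. By property 2, $V\operatorname{adj}(D_0'L')L'^{-1}U$ is a nonzero multiple of $uw^\top$. Rescale $\alpha$ so that this multiple is $1$. Then
$$R(\sigma)=\det(\sigma I+Y)\,\big[\mu+\sigma w^\top(\sigma I+Y)^{-1}Yv\big].$$

*A regular zero.* Since $d\ge2$, we can choose $y_1$ not parallel to $v$, with $w^\top y_1\ne0$. If $k+1<\ell$, require also $L_{k+2,k+1}y_1\ne0$. Put $y_2=v$ and complete to a basis $y_1,\dots,y_d$. Define
$$Y_0y_1=0,\qquad Y_0y_j=y_{j-1}\ \ (j\ge2),\qquad\mu=-w^\top y_1.$$
The bracket in $R$ vanishes identically at $Y_0$. The derivative of $R$ at $Y_0$ in the direction $y_j\zeta^\top$ is
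$$\big[\sigma^dw^\top(\sigma I+Y_0)^{-1}y_j\big]\,\big[\zeta^\top(\sigma v-y_1)\big].$$
The first factor is a polynomial of degree less than $d$, with lowest term $\pm(w^\top y_1)\sigma^{d-j}$. These factors therefore span all polynomials of degree less than $d$. The second factor is an arbitrary polynomial of degree at most $1$. Hence the derivatives span all polynomials of degree at most $d$.

The Jacobian of $\psi$ in $(\rho,Y)$ is thus block triangular and surjective. By the implicit function theorem, for small $\varepsilon\ne0$ there is a zero of $\psi$ near $(0,Y_0)$ with surjective Jacobian. This proves property 1.

Since $\varepsilon\mu\ne0$, the gain $D'$ is invertible. Since $\chi(0)=0$, the matrix $Y$ is singular. Being close to $Y_0$, it has rank $d-1$ and a null vector close to $y_1$. This proves property 2. Property 3 follows from the choice of $y_1$ and condition (c). ∎

### B. Proof of Theorem IV.2

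Topological degree has been used for complex inverse eigenvalue problems; see [13]. Over the reals, preimages may cancel, so their signs must be computed.

For $t,\Delta\in\mathbb R^N$, let $D(t,\Delta)$ be the gain on two axes with blocks
$$D_k=\begin{bmatrix}0&\sqrt{|\Delta_k|}\\-\operatorname{sgn}(\Delta_k)\sqrt{|\Delta_k|}&t_k\end{bmatrix}.$$
It is continuous in $(t,\Delta)$, and $\det D_k=\Delta_k$.

**Lemma IX.1.** Let $A,C\in\mathbb R^{N\times N}$. Suppose that all proper principal minors of $A$ and all principal minors of $C$ are nonzero. Define $\Psi:\mathbb R^{2N}\to\mathbb R^{2N}$ by
$$\Psi_j=c_j\big(D(t,\Delta)\operatorname{diag}(A,C)\big)\quad(1\le j<2N),\qquad\Psi_{2N}=\prod_k\Delta_k.$$
Then $\Psi$ is proper and has Brouwer degree $\pm N!$.

*Proof. Step 1: a polynomial model.* For $j<2N$, keep only the terms with $R=S$ in (1). This gives
$$\Psi^0_j=\sum_{T\subseteq S,\ |S|+|T|=j}\det A[T]\det C[S]\prod_{k\in T}\Delta_k\prod_{k\in S\setminus T}t_k.$$
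Put $\Psi^0_{2N}=\Psi_{2N}$.

Given $(t,\Delta)\ne0$, let $T=\{k:\Delta_k\ne0\}$, $S=T\cup\{k:t_k\ne0\}$ and $j=|S|+|T|$. The gain vanishes outside one invertible principal submatrix of order $j$, so $\Psi_j=\Psi_j^0\ne0$. Thus the segment between $\Psi$ and $\Psi^0$ vanishes only at the origin.

Under $(t,\Delta)\mapsto(\eta t,\eta^2\Delta)$ with $\eta>0$, the $j$th components of both maps are multiplied by $\eta^j$. Hence both maps are proper and have the same degree.

*Step 2: the preimages of one point.* Substitute $t_k=y_{2k-1}+y_{2k}$ and $\Delta_k=y_{2k-1}y_{2k}$. Then
$$\Psi^0_j=\sum_{|J|=j}m_J\prod_{i\in J}y_i.$$
Here $m_J=\det A[T]\det C[S]$, where $S$ consists of the agents with at least one index in $J$, and $T$ of those with both. The exception is the full set, for which $m_J=1$.

All $m_J$ are nonzero. Taking $J$ to be the support of $y$ shows that these forms have no common complex zero $y\ne0$. By Bézout's theorem, the system
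$$\Psi^0_j=\omega^{j(j+1)/2},\qquad j=1,\dots,2N,\tag{7}$$
has at most $(2N)!$ complex solutions $y$.

For a permutation $\pi$, put $J_j=\{\pi(1),\dots,\pi(j)\}$ and $y_{\pi(j)}=\omega^j\xi_j$. Then (7) becomes
$$m_{J_j}\xi_1\cdots\xi_j+O(\omega)=1.$$
At $\omega=0$ the solution is $\xi_j=m_{J_{j-1}}/m_{J_j}$, with Jacobian determinant $\prod_j\xi_j^{-1}=1$. For small $\omega>0$, each $\pi$ therefore yields a real solution of (7) whose Jacobian in $y$ has sign $\operatorname{sgn}\pi$. These solutions are distinct, so there are no others.

*Step 3: the signs.* Each real solution $(t,\Delta)$ of (7) corresponds to exactly one $\pi$ in which $2k-1$ precedes $2k$ for all $k$. The substitution has Jacobian $\prod_k(y_{2k-1}-y_{2k})$, which has the sign of $\prod_ky_{2k-1}$. When $2k-1$ enters $J_j$, the set $T$ is unchanged, so $\xi_j=\det C[S]/\det C[S\cup\{k\}]$. These ratios multiply to $1/\det C$. Hence the degree is $\operatorname{sgn}(\det C)\sum_\pi\operatorname{sgn}\pi$, summed over these $\pi$.

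Swap the first pair $\pi(2i-1),\pi(2i)$ whose members belong to different agents. This is a sign-reversing involution. The permutations with no such pair number $N!$, and all are even. ∎

*Proof of Theorem IV.2.* Split the axes into pairs, together with the triple $\{1,2,3\}$ if $d$ is odd. Factor the target into real polynomials of the corresponding degrees $2N$ and $3N$. Lemma IX.1 settles each pair, since a proper map of nonzero degree is onto and $c_{2N}=\det A\det C\,\Psi_{2N}$.

It remains to treat $M=\operatorname{diag}(A,B,C)$, with $C=A^3$, and a target $z^{3N}+\sum_jq_jz^{3N-j}$ with $q_{3N}\ne0$.

*Step 1: a change of basis.* Let $E_1=e_1e_1^\top$, and let $F=\operatorname{diag}(f)$ for $f\in\mathbb R^N$. Define the gains
$$P=\begin{bmatrix}I&-E_1&0\\0&I&0\\0&0&I\end{bmatrix},\qquad Q=\begin{bmatrix}I&0&0\\-F&I&0\\0&0&I\end{bmatrix},$$
and put $\tilde M=PMQ$. The principal submatrix of $\tilde M$ on axes 1 and 3 is $\operatorname{diag}(A_f,C)$, where $A_f=A+E_1BF$. The principal submatrix of $\tilde M^{-1}$ on axis 2 is $Z_f=B^{-1}+Fae_1^\top$.

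Let $\Lambda=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda\ne0$, and put $h_i(f)=c_i(Z_f\Lambda^{-1})$. The matrix $Z_f\Lambda^{-1}$ is $B^{-1}$ with its first column replaced by $(b+Fa)/\lambda$. By (ii), the pair $(e_1^\top,B^{-1})$ is observable. Single-output pole placement and (i) then show that $f\mapsto(h_1,\dots,h_N)$ is an affine bijection.

Its zero is $f^0=\operatorname{diag}(a)^{-1}(\lambda\zeta-b)$, where $\zeta$ does not depend on $\lambda$. As $\lambda\to0$, $A_{f^0}$ tends to the matrix in (iii). Fix $\lambda\neq0$ so small that all proper principal minors of $A_{f^0}$ are nonzero.

*Step 2: rescaled equations.* Let $\tilde D$ equal $D(t,\Delta)$ on axes 1 and 3, and $\eta^3\Lambda$ on axis 2. It suffices to solve
$$c_j(\tilde D\tilde M)=\eta^jq_j,\qquad j=1,\dots,3N,\tag{8}$$
for some $\eta\ne0$. The gain $D=\eta^{-1}Q\tilde DP$ then attains the target, because $DM$ is similar to $\eta^{-1}\tilde D\tilde M$.

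In (1), a nonzero term of $c_{2N+i}$ uses the same set $I$ of axis-2 indices in $R$ and $S$, with $|I|\ge i$. If $|I|=i$, it uses all indices of axes 1 and 3. By Jacobi's complementary minor identity, the corresponding minor of $\tilde M$ is $\det M\det Z_f[I^c]$. With $\Gamma=\lambda\det M\prod_k\Delta_k$, we obtain
$$c_{2N+i}(\tilde D\tilde M)=\eta^{3i}\big(\Gamma\,h_{N-i}(f)+O(\eta^3)\big),\qquad0\le i\le N.$$
Divide equation $2N+i$ of (8) by $\eta^{3i}$. Its right side becomes $\eta^{2(N-i)}q_{2N+i}$. As $\eta\to0$, the system converges, uniformly on bounded sets of $(t,\Delta,f)$, to
$$\begin{aligned}c_j\big(D(t,\Delta)\operatorname{diag}(A_f,C)\big)&=0&&(1\le j<2N),\\ \Gamma-q_{3N}&=0,\\ \Gamma\,h_i(f)&=0&&(1\le i\le N).\end{aligned}\tag{9}$$

*Step 3: the degree of the limit.* Let $\Psi$ be the map of Lemma IX.1 for $(A_{f^0},C)$. Since $q_{3N}\ne0$, the solutions of (9) are given by
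$$f=f^0,\qquad\Psi(t,\Delta)=\big(0,\dots,0,q_{3N}/(\lambda\det M)\big).$$
They form a compact set.

In the last line of (9), deform $\Gamma$ linearly to $q_{3N}$. Then, in the first line, deform $f$ linearly to $f^0$. Neither homotopy changes the solution set. The result is the product of $\Psi$ and an affine bijection, up to an invertible affine change of the target coordinates.

Thus (9) has degree $\pm N!$ on a large ball. The degree persists for small $\eta\ne0$, so (8) has a solution. ∎

### C. Proof of Theorem V.2

*Proof of (a).* Let $\mathcal L$ be the linear space of $n_f\times n$ matrices with zero row sums whose row $k$ is supported on $\mathcal N_k\cup\{k\}$.

*Step 1: the matrices (2) are dense in $\mathcal L$ as $x$ and $\gamma$ vary.* For $L\in\mathcal L$ with $L_{ff}$ invertible, define $x$ by $x_i=i$ on the leaders and $Lx=0$.

Fix a follower $k$. By Menger's theorem, there are paths from two distinct leaders to $k$ that share only $k$. Delete $k$ from them and extend what remains to a spanning forest rooted at the leaders. Take the matrix $L$ whose row $v$ is $(e_v-e_{\mathrm{parent}(v)})^\top$. Its follower block is invertible, and $x$ takes different values at the two predecessors of $k$.

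Hence, for some $i\in\mathcal N_k$, the difference $x_i-x_k$ is a nonzero rational function of $L$. For almost all $L$, the vectors $(x_i-x_k)_{i\in\mathcal N_k}$ are therefore nonzero for all $k$. The off-diagonal part of row $k$ is orthogonal to this vector. The orthogonal complement is spanned by the vectors $(x_j-x_k)e_i+(x_k-x_i)e_j$, so $L$ has the form (2).

*Step 2: the hypotheses of Theorem IV.2 hold on each component for almost all points of $\mathcal L^d$.* Each hypothesis requires finitely many rational functions to be nonzero, so one example for each is enough.

Label as 1 an agent of the component that senses an agent outside it. Every matrix that respects the component and has zero sums in rows $2,\dots,N$ then occurs as its block.

Let $L_0$ be the unit-weight Laplacian of the component. By strong connectivity and the matrix-tree theorem, its proper principal minors are positive. Likewise, all principal minors of
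$$B=L_0+E_1,\qquad A=L_0+E_1L_0+E_1$$
are positive. Here $a=b=1_N$, and the matrix in (iii) is $L_0$. This covers all hypotheses except (ii).

For (ii), choose a spanning tree of the component, rooted at 1, in which each parent senses its children. Let $B$ have distinct diagonal entries, a $1$ in each (parent, child) position, and zeros elsewhere. The eigenvector for $B_{jj}$ is nonzero exactly on the path from $j$ to the root. So $(e_1^\top,B)$ is observable.

It follows that almost every $B$ respecting the component is observable. By the preceding example, almost every such $B$ is also invertible with no zero entry in $b=B^{-1}e_1$. For such $B$, the matrix $\operatorname{diag}(b)^{-1}B\operatorname{diag}(b)$ is observable and has zero sums in rows $2,\dots,N$, as required.

*Step 3: conclusion.* By Step 2, Theorem IV.2 applies to all components wherever a certain nonzero polynomial on $\mathcal L^d$ does not vanish. By Step 1, substituting (2) gives a nonzero polynomial in $(\tilde g,\gamma)$. For almost all $\tilde g$, it is a nonzero polynomial in $\gamma$. This proves (a).

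*Proof of (b).* We use the cut argument of [1], [4]. There are an agent $i$ and a nonempty set $W$ of followers, with $i\notin W$, whose neighbors all lie in $W\cup\{i\}$. The $d|W|$ rows belonging to $W$ involve only $d(|W|+1)$ columns.

These rows annihilate all translations. They also annihilate the restriction of $\tilde g$, which is not a translation because the nominal states are distinct. Their rank is thus at most $d|W|-1$, and $M_{ff}$ is singular. ∎

### D. Proof of Theorem V.3

We use the following theorem [6], [7]: if all leading principal minors of a real matrix $X$ are nonzero, then some real diagonal $\Lambda$ makes all eigenvalues of $\Lambda X$ positive.

Call an axis of a DEP *orderable* if its leading principal minors are all nonzero for some ordering of the inner agents.

**Lemma IX.2.** An axis that satisfies Assumption V.1 and on which $x_0,\dots,x_{\ell+1}$ take at least three values is orderable.

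*Proof.* Use induction on $\ell$. By (5), it suffices to find an inner agent whose deletion leaves subpaths that either have no inner agents or satisfy the hypotheses. We then order those subpaths first and the deleted agent last.

If $x_0=x_1$, delete agent 1. If $x_\ell=x_{\ell+1}$, delete agent $\ell$. Otherwise all consecutive values differ. Let $k$ be the first index with $x_k\notin\{x_0,x_{\ell+1}\}$. If $k>1$, then $x_1=x_{\ell+1}$, so $x_0,\dots,x_k$ satisfies the hypotheses.

If $k=\ell$, or if $x_k,\dots,x_{\ell+1}$ takes at least three values, delete $k$. In the remaining case that sequence alternates, so $x_{k+1}=x_{\ell+1}$ and $x_\ell=x_k$. Then delete $\ell$. ∎

*Proof of Theorem V.3.* By (5), $M_{ff}$ is invertible exactly when Assumption V.1 holds. This gives necessity.

For sufficiency, we first show that each DEP has an orderable axis. This is clear for $\ell=1$. For $\ell=2$, take an axis with $x_0\ne x_2$. For $\ell\ge3$, take an axis with $x_1\ne x_3$ and apply Lemma IX.2. Such axes exist because the nominal states are distinct.

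Order the inner agents accordingly, and write the block of the DEP as $M=\operatorname{diag}(A^1,\dots,A^d)$. For gains $P,Q$, consider the leading minor of $PMQ$ of order $j\ell+i$, where $0\le j<d$ and $1\le i\le\ell$. It is a polynomial in $(P,Q)$. It is nonzero when $P=Q^\top$ permutes the axes so that the orderable one is in position $j+1$.

Hence some pair $(P,Q)$ makes all leading minors nonzero at once. Choose a diagonal $\Lambda$ such that $\Lambda PMQ$ has positive eigenvalues. Then $D=Q\Lambda P$ is a gain, and $DM$ is similar to $\Lambda PMQ$. Doing this for every DEP proves the theorem. ∎
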